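# The cost of replacing Gaussian observations below and above quadratic message entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a countable message of entropy at most $M$ depend arbitrarily on a uniform spherical signal in $\mathbb R^d$ and on $m$ Gaussian rows. Reveal $\ell$ exact observations that include those rows. We ask how much the remaining conditional information can increase when the $m$ rows are replaced by independent ones. If $m/d\to\mu$ and $\ell/d\to\lambda$ with $0<\mu<\lambda<1$, the largest increase is asymptotic to
$$\frac{d-\ell}{2}\log\frac{d}{d-m}+\frac{M}{\ell-m},$$
both for $d\ll M\ll d^2$ and for $M\gg d^2$. If $\lambda=\mu$ and $\ell-m\gg\sqrt d$, the formula holds for every $M\gg d$. For $\lambda>\mu$ and $M$ of order $d^2$ we obtain explicit bounds that do not meet. For $M=d^2$, $m=\lfloor d/10\rfloor$ and $\ell=\lfloor d/2\rfloor$, where an unspecified $O(d)$ bound was known, the largest increase lies between $2.526d$ and $2.711d$ for large $d$.

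## 1 Introduction

A summary of linear measurements tells nothing to someone who is shown those measurements again. It can tell a good deal to someone who is shown the same number of new ones. The difference limits the progress that a learner with bounded memory can make on one block of data. This paper computes the largest possible difference asymptotically, except in one critical range, where it gives explicit bounds.

The two experiments are those of [1]. Logarithms are natural, and $H$ denotes discrete entropy.

**Definition 1.1 (Replacement cost).** Let $1\le m<\ell\le d-3$ and $r=\ell-m$. Let $S$ be uniform on the unit sphere of $\mathbb R^d$, and let $A$ be an independent standard Gaussian matrix with $m$ rows. A countable message $W$ has any joint law with $(S,A)$. The standard Gaussian matrices $C$ and $G$ have $r$ and $\ell$ rows and are independent of $(S,A,W)$. Put
$$\Delta(W)=I(S;W\mid G,GS)-I(S;W\mid A,C,AS,CS),\qquad \Gamma(M)=\sup_{H(W)\le M}\Delta(W).$$

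The main theorem of [1], its Theorem 4.1, states that $\Gamma(d^2)\le Kd$ for large $d$ when $m=\lfloor d/10\rfloor$ and $\ell=\lfloor d/2\rfloor$. The constant $K$ is unspecified, and no lower bound is given.

To state the sharp form, write
$$\kappa(m,\ell)=\frac{d-\ell}{2}\log\frac d{d-m}.$$
Suppose that $m/d\to\mu$ and $\ell/d\to\lambda$ with $0<\mu\le\lambda<1$, that $r/\sqrt d\to\infty$, and that $M/d\to\infty$. Theorem 6.3 proves
$$\Gamma(M)=(1+o(1))\Big(\kappa(m,\ell)+\frac Mr\Big)\tag{1}$$
whenever $M=o(d^2)$, or $M/d^2\to\infty$, or $\lambda=\mu$. At the dimensions of [1], the optimal constant for subquadratic entropy is therefore $\frac14\log\frac{10}9=0.0263\ldots$. This is the entropy range used in the streaming application of [1].

The lower bound in (1) also holds when $\lambda>\mu$ and $M$ has order $d^2$, but we do not determine $\Gamma$ in that range. Theorem 3.1 gives an upper bound for all dimensions and all finite entropies, with explicit leading terms. As a result, the main theorem of [1] holds with $K=2.711$ and fails with $K=2.526$.

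### Memory bounds, replicas, and prior methods

Raz proved a memory–sample tradeoff for parity learning [5]. Sharan, Sidford, and Valiant treated continuous regression by expanding projection moments into copies of the signal [4]. Higher moments also drive the recent testing bounds of Pensia et al. [6]. For exact Gaussian labels, [1–3] prove that angular accuracy $\epsilon\le1/10$ requires $\Omega(d\log(1/\epsilon))$ samples with subquadratic memory, and [3] allows any fixed multiple of $d^2$ bits.

The closest results are the comparison in [1] and the block bound in [2]. Both have an unspecified additive term of order $d$.

We take four ideas from [1]. Copies of the signal share the selected rows but use separate fresh rows. A discrete label records a scale. Rows are exchanged one at a time, with an average over the number of fresh rows. A fresh kernel stays away from a fixed subspace. The moment theorem of [1] already permits order $r$, so the coefficient $1/r$ in an upper bound is not new in substance. What is new is its optimality and the exact additive term.

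Entropy calculations with posterior replicas for this problem come from [2]. The use of extra observations to simplify a posterior is known as pinning; see Montanari [7] and Lelarge and Miolane [8]. Reeves and Pfister use information increments to show that a new label is nearly Gaussian [9]. Gaussian side channels are a standard perturbation in Bayesian inference [10]. The versions below handle posteriors with no product structure, exact labels, and biased rows.

### How the proof works

Section 2 assigns a finite information value to a block of exact observations. Section 3 compares two blocks using replicas. That comparison is sharp when fresh rows are few, but it loses an amount of order $d$ when $r$ has order $d$.

Section 4 removes this loss for a single row. If $p$ fresh rows have been revealed in an $n$-dimensional space, the signal-dependent bias of a selected row can affect only a fraction $1-p/n$ of the prediction error. The cost of replacing that row is then about $\frac12(1-p/n)$, provided a few more fresh rows would barely improve prediction.

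Section 5 uses a Gaussian side channel to make this proviso hold on average. The one-row costs then sum to $\kappa(m,\ell)$. Section 6 constructs one message for each term of (1) and mixes them.

## 2 The information in exact labels

The letter $c$ denotes absolute constants, and $c_\eta$ denotes constants depending only on $\eta$. Both may change from line to line. We write $\gamma$ for a standard Gaussian law, $\varphi_\delta$ for the density of $N(0,\delta^2I)$, $h$ for differential entropy, and $P_V$ for orthogonal projection onto $V$. All variables take values in standard Borel spaces.

We use the variational inequality
$$\mathrm{KL}(P\|Q)\ge \mathbb E_P\log f\qquad\text{if } f\ge0,\ \mathbb E_Qf\le1.\tag{2}$$
An event of $P$-probability $p$ and $Q$-probability at most $p'$ forces $\mathrm{KL}(P\|Q)\ge p\log(1/p')-\log2$.

Two further facts are needed.

**(G1)** For $a\ge b$, all singular values of a standard Gaussian $a\times b$ matrix lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [11, Theorem II.13]. If $s$ is the least singular value, then $s^{-2}$ is at most the trace of the inverse Gram matrix. That trace is a sum of $b$ variables with law $1/\chi^2_{a-b+1}$.

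**(G2)** Let $X$ have $k\le d-3$ Gaussian rows independent of $S$. Then $h(XS\mid X)$ is finite. Given $(X,XS)$, the signal is uniform on a sphere of radius $R_0$ parallel to $\ker X$, and $\mathbb ER_0^{-2}\le d$. The conditional mean of $|S-z|^{-1}$ is at most $c/R_0$ for $z$ on that sphere [1, Lemmas 2.3 and 6.2]. Passing to a nearest point of the sphere extends this bound to all $z$.

### 2.1 A finite information value

The rows in any one expression below are jointly standard Gaussian, are independent of $S$, and number at most $d-3$. A *history* is a triple $F=(T,B,BS)$, where $B$ is a matrix of such rows. The side variable $T$ has finite mutual information with $S$ and the rows jointly. For a further block $X$ of $k$ rows, define
$$\iota(X\mid F)=I(S;X\mid F)+h(XS\mid X,F)-\tfrac k2\log(2\pi e).$$
This is finite by (G2) and the assumption on $T$. Since labels are functions of the signal and rows, the chain rule gives
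$$\iota(X,X'\mid F)=\iota(X\mid F)+\iota(X'\mid F,X,XS),\tag{3}$$
$$\iota(X\mid F)+I(S;U\mid F,X,XS)=I(S;U\mid F)+\iota(X\mid F,U).\tag{4}$$
The second identity holds whenever $I(S,X;U\mid F)<\infty$. Applying it in both experiments, with empty $F$ and $U=W$, yields
$$\Delta(W)=\iota(G\mid W)-\iota(A,C\mid W).\tag{5}$$

### 2.2 Replicas

Let $y=XS+\delta N$ with independent standard Gaussian $N$. Put
$$\iota_\delta(X\mid F)=I(S;X,y\mid F)+k\log\delta .$$
This is the formula for $\iota$ with $y$ in place of $XS$. Independent noise does not decrease entropy, and entropy is upper semicontinuous under convergence in $L^2$. Hence $\iota_\delta\to\iota$ as $\delta\downarrow0$.

A *replica* $S'$ is a fresh draw from the law of $S$ given $(F,X,y)$. Thus $(S',F,X,y)$ has the law of $(S,F,X,y)$. Let $U$ be generated before $S'$ and determine both $S$ and $N$. Then $y$ is a function of $(X,U)$, and $U$ is independent of $S'$ given $(F,X,y)$. Therefore
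$$\iota_\delta(X\mid F)-k\log\delta=I(S';U\mid F)+I(S';X\mid F,U).\tag{6}$$
Also $X(S'-S)-\delta N=XS'-y$ has law $N(0,\delta^2I)$, so
$$\mathbb E\log\varphi_\delta\big(X(S'-S)-\delta N\big)=-k\log\delta-\tfrac k2\log(2\pi e).\tag{7}$$
The same identity holds for any subset of the rows.

**Lemma 2.1 (Logarithmic scales).** Let $(T,X,XS)$ be a history. If $|S'|\le1$ and $S'$ is independent of $S$ given this history, then
$$\mathbb E\big|\log|S-S'|\big|\le I(S,X;T)+c\log d.$$
Every integer variable $J$ satisfies $H(J)\le c\log(2+\mathbb E|J|)$.

*Proof.* We have $I(S;S'\mid X,XS)\le I(S,X;T)$. Under the law that makes $S$ and $S'$ independent given $(X,XS)$, (G2) bounds the mean of $2/|S-S'|\ge1$ by $c\sqrt d$. Apply (2). The last assertion follows by comparison with a two-sided geometric law. ∎

**Lemma 2.2 (Independent rows).** Let $G$ have $k$ rows and be independent of $(S,F)$, where $F$ may include additional side information. Let $\hat s$ and $\sigma>0$ be functions of $F$, with $\log\sigma$ integrable and $\mathbb E[|S-\hat s|^2/\sigma^2]\le1$. Then
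$$\iota(G\mid F)\le k\,\mathbb E\log\sigma-\tfrac k2+\kappa(k,k)+\tfrac12\log d.$$

*Proof.* Bound $h(GS\mid G,F)$ by the cross entropy with $N(G\hat s,\sigma^2GG^{\mathsf T}/d)$. On average, the row space of $G$ captures a fraction $k/d$ of $|S-\hat s|^2$. The quadratic form in the Gaussian exponent therefore has mean at most $k$. Gram–Schmidt, Jensen, and comparison with an integral give
$$\mathbb E\log\det(GG^{\mathsf T}/d)\le\sum_{i=0}^{k-1}\log(1-i/d)\le-k+2\kappa(k,k)+\log d.\qquad∎$$

## 3 Replicas give an explicit comparison

For $m,r\ge1$ and $\ell=m+r$, put
$$\omega(m,r)=\frac m4+\frac r4\log\frac\ell r-\frac{m^2}{4r}\log\frac\ell m.$$
The inequalities $x-x^2/2\le\log(1+x)\le x$ give
$$\kappa(\ell,\ell)\le\frac\ell2,\qquad \omega(m,r)\le\min\Big\{\frac m2,\ \frac r4\log\frac\ell r+\frac r8\Big\}.\tag{8}$$

**Theorem 3.1 (Explicit comparison).** Let $F=(T,B,BS)$ be a history and let $X$ be a further block of $m$ rows. Let $C$ and $G$ have $r$ and $\ell$ rows and be independent of $(S,F,X)$. With $\Lambda=I(S,B,X;T)$,
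$$\iota(G\mid F)-\iota(X,C\mid F)\le\kappa(\ell,\ell)+\omega(m,r)+\frac{I(X;T\mid S,B)}r+c\log(d+\Lambda).$$
In particular, every message of finite entropy in Definition 1.1 satisfies
$$\Delta(W)\le\kappa(\ell,\ell)+\omega(m,r)+\frac{I(A;W\mid S)}r+c\log(d+H(W)).\tag{9}$$

*Proof.* We bound both information values in terms of the same distances between replicas.

**The selected rows.** Fix $0<\delta\le1$ and let $y=XS+\delta N$. For $j=0,\dots,r-1$ in turn, draw a fresh $r$-row matrix $C_j$, fresh noise $N_j$, and a replica $S_j$ given $(F,X,y,C_j,C_jS+\delta N_j)$. Put
$$\mathcal P_j=\big(S,F,N,(C_i,N_i,S_i)_{i<j}\big),\qquad U_j=(\mathcal P_j,N_j),$$
$$I_j=I(S_j;U_j\mid F),\qquad K_j=\mathbb E\,\mathrm{KL}(P_{X\mid\mathcal P_j}\|\gamma).$$
Then $K_0=I(X;T\mid S,B)$. Since $(C_j,N_j)$ is independent of $(X,\mathcal P_j)$, identity (6) gives
$$\iota_\delta(X,C\mid F)-\ell\log\delta=I_j+I(S_j;C_j\mid U_j)+K_{j+1}-K_j.\tag{10}$$

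Let $w_j=S_j-S$. Choose nested subspaces $V_j$ of dimension $j$, determined by and containing $w_0,\dots,w_{j-1}$. Define
$$D_j^2=\operatorname{dist}(w_j,V_j)^2+\delta^2,\qquad R_j^2=|w_j|^2+\delta^2.$$

Hold the replicas and noises fixed. For Gaussian $C_j$, the mean of $\varphi_\delta(C_jw_j-\delta N_j)$ is at most $(2\pi R_j^2)^{-r/2}$. For Gaussian $X$, the mean of $\varphi_\delta(Xw_j-\delta N)$ given the restriction of $X$ to $V_j$ is at most $(2\pi D_j^2)^{-m/2}$. Divide each function by its bound. Apply (2) to the first, and to the product over $j$ of the second. By (7),
$$I(S_j;C_j\mid U_j)\ge r\big(\mathbb E\log R_j-\log\delta-\tfrac12\big),\qquad K_r\ge m\sum_j\big(\mathbb E\log D_j-\log\delta-\tfrac12\big).$$
Averaging (10) now yields
$$\iota_\delta(X,C\mid F)\ge\frac1r\sum_j\big(I_j+m\,\mathbb E\log D_j+r\,\mathbb E\log R_j\big)-\frac\ell2-\frac{K_0}r.\tag{11}$$

**Recording the two distances.** Lemma 2.1 gives $\mathbb E|\log R_j|\le\Lambda+c\log d$. We have $D_0=R_0$. For $j\ge1$, let $s$ be the least singular value of $C_j$ on $V_j$. Then $s|P_{V_j}w_j|\le|C_jw_j|+\|C_j\|D_j$, and hence
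$$1\le R_j/D_j\le1+\big(\|C_j\|+|C_jw_j|/\delta\big)/s.$$
The matrix $C_j$ is independent of $V_j$ and $j<r$, so (G1) gives $\mathbb Es^{-1}\le cd$. The vector $C_jw_j/\delta$ is a sum of two standard Gaussian vectors. Thus $\mathbb E\log(R_j/D_j)\le c\log d$.

Round $\log D_j$ and $\log R_j$ up to multiples of $1/d$, and call the results $\log\bar D$ and $\log\bar R$. By Lemma 2.1, this pair has entropy at most $c\log(d+\Lambda)$, uniformly in $\delta$. Put $u=\bar R^2/\bar D^2-e^{-2/d}$. Then
$$|P_{V_j}w_j|^2\le u\bar D^2,\qquad \bar D\le e^{1/d}D_j,\qquad(1+u)\bar D^2\le e^{4/d}R_j^2.\tag{12}$$

**The independent rows.** Regard $S_j$ as the signal, and reveal $U_j,\bar D,\bar R$. For $j\ge1$, put $a=u\bar D^2/j$ and $v=\min\{a,\bar D^2/(\ell-j)\}$. If $v<a$, also reveal $P_{V_j}w_j$ with Gaussian noise of variance $av/(a-v)$ in each coordinate.

Conditionally on the earlier disclosures, this costs at most $\frac j2\log(a/v)$ nats. Linear shrinkage then predicts $P_{V_j}w_j$ with mean squared error at most $jv$. Hence $S_j$ is predicted with mean squared error at most $\sigma^2=\bar D^2+jv$.

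With $h_2$ denoting binary entropy, we have
$$\frac j2\log\frac av+\ell\log\sigma\le\ell\log\bar D+\frac r2\log(1+u)+e_j,\qquad e_j=\frac{\ell h_2(j/\ell)-rh_2(j/r)}2.\tag{13}$$
For $u\ge j/(\ell-j)$, the left side equals $\ell\log\bar D+\frac j2\log u+\frac\ell2h_2(j/\ell)$. The inequality follows from $j\log u-r\log(1+u)\le-rh_2(j/r)$. For smaller $u$, the inequality reads $\frac m2\log(1+u)\le e_j$, which follows from the case $u=j/(\ell-j)$. When $j=0$, take $\sigma=\bar D$ and disclose nothing further.

Combine (4), Lemma 2.2, (12), and (13):
$$\iota(G\mid F)\le I_j+m\,\mathbb E\log D_j+r\,\mathbb E\log R_j-\frac\ell2+\kappa(\ell,\ell)+e_j+c\log(d+\Lambda).$$
The quantity $e_j=\frac12\int_r^\ell\log\frac t{t-j}\,dt$ increases with $j$. Its average over $0\le j<r$ is therefore at most $r^{-1}\int_0^re_j\,dj=\omega(m,r)$. Average the last display, subtract (11), and let $\delta\downarrow0$. Finally, (5) gives (9). ∎

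## 4 Fresh rows limit the cost of one selected row

Fix integer sequences with $q\to\infty$, $q=o(Q)$, and $Q=o(d)$. In this section, terms $o(1)$ depend only on these sequences and on parameters declared fixed. Histories are assumed to leave room for $Q$ further rows.

For a history $F$ and a fresh row $z$, put $a(F)=\iota(z\mid F)$. We measure the prediction scale by
$$b(F)=\inf_{\hat s,\sigma}\ \mathbb E\Big[\log\sigma+2\log_+\frac{|S-\hat s|}\sigma\Big],$$
where $\hat s$ and $\sigma>0$ are functions of $F$. Randomizing the rule does not lower this infimum. Both $a$ and $b$ are nonincreasing as fresh rows are added. Let $F^+$ consist of $F$ and $Q$ fresh rows with their labels, and put $\beta(F)=b(F)-b(F^+)$.

Fix a rule $(\hat s,\sigma)$ within $1/d$ of the infimum, and write $e=S-\hat s$. By projecting onto a convex set containing $S$, we may assume that $|\hat s|\le1$ and that $\hat s$ satisfies all the equations in $F$. The loss equals $\log|e|+|\log(|e|/\sigma)|$, so Lemma 2.1 makes $\log|e|$ and $\log\sigma$ integrable.

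### 4.1 A stable prediction scale

**Lemma 4.1 (The entropy of a fresh label).** We have $a(F)\le b(F)+c$. For $0<\eta<1/2$,
$$a(F)\le\mathbb E\log\sigma+c\eta+c_\eta\mathbb E\log_+(|e|/\sigma).$$

*Proof.* Given $e$ and $\sigma$, the cross entropy of $z\cdot e$ with the Cauchy law of scale $\sigma$ is at most $\log(\pi\sigma)+\log(1+|e|^2/\sigma^2)$. This proves the first bound.

For the second, mix $N(0,\sigma^2)$ with this Cauchy law, using weights $1-\eta$ and $\eta$. Retain only the Gaussian component when $|e|\le(1+\eta)\sigma$, and only the Cauchy component otherwise. In the latter case the additive constant is at most $c_\eta\log_+(|e|/\sigma)$. ∎

The next lemma shows that when $\beta(F)$ is small, a little side information cannot substantially improve prediction. This remains true if the prediction may be a low-dimensional affine space.

**Lemma 4.2 (Pinning the scale).** Fix $\theta\ge1$. Let $I=I(S;U\mid F)<\infty$. Let $\mathcal A(F,U)$ be an affine space of dimension at most $2q$ containing $\hat s$, and put $D=\operatorname{dist}(S,\mathcal A)$. Then
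$$\mathbb E\log_+\frac{|e|}\sigma+\mathbb E\log_+\frac\sigma D\le\beta(F)+\frac{2I}\theta+o(1).$$

*Proof.* Let $Z$ be the $Q$ extra rows, independent of $(S,F,U)$. Draw $U'$ from the law of $U$ given $F^+$. Let $\hat s'$ minimize $|Z(S-\hat s')|/\sqrt Q$ over $\mathcal A(F,U')$, and call the minimum $\sigma'$. This is a randomized rule based on $F^+$.

The pairs $(F^+,U')$ and $(F^+,U)$ have the same law. Using the nearest point of $\mathcal A(F,U)$ as a competitor, Jensen gives $\mathbb E\log(\sigma'+\tau)\le\mathbb E\log(D+\tau)$ for every $\tau>0$.

Let $s$ be the least singular value of $Z/\sqrt Q$ on the span of $\mathcal A(F,U')-S$. Then $|S-\hat s'|\le\sigma'/s$. Moreover,
$$I(Z;S,F,U')=I(Z;U'\mid S,F)\le I(Z,ZS;U'\mid F)=I(Z,ZS;U\mid F)\le I.$$

Suppose for a moment that $Z$ is independent of the span, whose dimension is at most $2q+1=o(Q)$. By (G1), $s$ falls below any fixed number less than one with probability exponentially small in $Q$. Also $\mathbb Es^{-2\theta}$ grows at most polynomially in $Q$. Cauchy–Schwarz then gives $\mathbb E\max\{1,s^{-\theta}\}=1+o(1)$.

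Under the actual law, (2) therefore yields $\mathbb E\log_+(1/s)\le I/\theta+o(1)$. Use the rule $(\hat s',\sigma'+\tau)$ and let $\tau\downarrow0$:
$$b(F^+)\le\mathbb E\log D+2I/\theta+o(1).$$
In particular $\log D$ is integrable. Since $D\le|e|$, we have $\log D\le\log\sigma+\log_+(|e|/\sigma)-\log_+(\sigma/D)$. The near optimality of $(\hat s,\sigma)$ finishes the proof. ∎

### 4.2 The one-row comparison

**Proposition 4.3 (One selected row).** Let $F=(T,B,BS,C,CS)$ be a history and let $x$ be a further row. Let $\mathcal R$ be a variable that determines $S$ and $B$. Suppose that $C$ has $p$ rows and is independent of $(\mathcal R,x)$, and that $n=\dim\ker B$ is at least a fixed fraction of $d$. Assume that
$$k=\mathbb E\,\mathrm{KL}(P_{x\mid\mathcal R}\|\gamma),\qquad\vartheta=I(x;F\mid\mathcal R)$$
are finite. For each fixed $0<\eta<1/2$,
$$a(F)-\iota(x\mid F)\le\frac12\Big(1-\frac pn\Big)+c\eta+c_\eta\Big(\beta(F)+\vartheta+\frac kq\Big)+o(1).$$

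*Proof.* Fix $\delta>0$ and write $\beta=\beta(F)$. For $g=1,\dots,q$ in turn, draw $F_g$ from the law of $F$ given $(\mathcal R,x)$. Then draw fresh noise $N_g$ and a replica $S_g$ given $(F_g,x,x\cdot S+\delta N_g)$. Put
$$\mathcal P_g=\big(\mathcal R,(F_i,N_i,S_i)_{i<g}\big),\qquad I_g=I(S_g;\mathcal P_g,N_g\mid F_g),\qquad K_g=\mathbb E\,\mathrm{KL}(P_{x\mid\mathcal P_g}\|\gamma).$$
Then $K_1=k$ and $I(x;F_g,N_g\mid\mathcal P_g)\le\vartheta$. By (6),
$$K_{g+1}-K_g\le\vartheta+\iota_\delta(x\mid F)-\log\delta-I_g.\tag{14}$$

**A weighted test.** Write $\sigma_g=\sigma(F_g)$, $e_g=S-\hat s(F_g)$, and $e_g'=S_g-\hat s(F_g)$. Let $V_g\subset\ker B$ be the span of $e_i$ and $S_i-S$ over $i<g$. Define
$$u_g=P_{V_g^\perp}e_g,\qquad w_g=P_{V_g^\perp}(S_g-S),\qquad D_g=\operatorname{dist}(w_g,\mathbb Ru_g),$$
$$\tau_g=\frac{1-\eta}{|e_g|^2},\qquad\Theta_g=|w_g|^2-\tau_g|u_g|^2D_g^2\ge\eta D_g^2,$$
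$$\Xi_g=\sqrt{2\pi\Theta_g}\ \varphi_\delta\big(x\cdot(S_g-S)-\delta N_g\big)\,e^{\tau_g(x\cdot u_g)^2/2}.$$

Hold everything except $x$ fixed, let $x\sim\gamma$, and condition on $P_{V_g}x$. Put $\alpha=1-\tau_g|u_g|^2$. The exponential weight has mean $\alpha^{-1/2}$. Under the law tilted by this weight, $x\cdot w_g$ is Gaussian with variance
$$D_g^2+(|w_g|^2-D_g^2)/\alpha=\Theta_g/\alpha.$$
Bounding its density by the peak value shows that the conditional mean of $\Xi_g$ is at most one.

The product $\prod_{i<g}\Xi_i$ depends on $x$ only through $P_{V_g}x$, and so it has $\gamma$-mean at most one. Let $\tilde x=P_{V_g^\perp}x$. Relative entropy to a product measure is at least the sum of the marginal relative entropies. Together with (2), this gives
$$s_g:=K_g-\sum_{i<g}\mathbb E\log\Xi_i\ \ge\ \mathbb E\,\mathrm{KL}(P_{\tilde x\mid\mathcal P_g}\|\gamma)\ \ge0.\tag{15}$$
By (7),
$$\mathbb E\log\Xi_g=-\log\delta-\tfrac12+\tfrac12\mathbb E\log\Theta_g+\tfrac12\mathbb E\big[\tau_g(x\cdot u_g)^2\big].\tag{16}$$
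We next bound the last two terms from below. The first bound also proves that $\log\Xi_g$ is integrable.

**The normalization retains the prediction scale.** The number $D_g$ is the distance from $S_g$ to $S+V_g+\mathbb Re_g$. This affine space contains $\hat s(F_g)$, so $D_g\le|e_g'|$. Put
$$Y_g=\log_+\frac{\sigma_g}{D_g}+\log_+\frac{|e_g'|}{\sigma_g}+\Big|\log\frac{|e_g|}{\sigma_g}\Big|.$$
Apply Lemma 4.2 with signal $S_g$ and side information $(\mathcal P_g,N_g)$. Since $(e_g,\sigma_g)$ and $(e_g',\sigma_g)$ have the same law,
$$\mathbb EY_g\le2\beta+4I_g/\theta+o(1).$$

The vector $u_g+w_g=P_{V_g^\perp}e_g'$ has distance $D_g$ from $\mathbb Ru_g$. Its component along $u_g$ therefore has length at most $(|e_g'|^2-D_g^2)^{1/2}$. It follows that
$$\Theta_g\ge D_g^2+|u_g|^2(1-\tau_gD_g^2)-2|e_g|\big(|e_g'|^2-D_g^2\big)^{1/2}.$$
If $Y_g$ is below a small threshold depending on $\eta$, then $\tau_gD_g^2\le1$ and $\Theta_g\ge e^{-2\eta}\sigma_g^2$. Otherwise use $\Theta_g\ge\eta D_g^2$. In both cases,
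$$\tfrac12\log\Theta_g\ge\log\sigma_g-\eta-c_\eta Y_g.$$
Choosing $\theta=4c_\eta$ gives
$$\tfrac12\mathbb E\log\Theta_g\ge\mathbb E\log\sigma-I_g-\eta-c_\eta\beta-o(1).\tag{17}$$

**The row cannot avoid a fresh error.** We claim that
$$\mathbb E\big[\tau_g(x\cdot u_g)^2\big]\ge\frac pn-c\eta-c_\eta\Big(\vartheta+\frac{s_g}q\Big)-o(1).\tag{18}$$
Choose $t_\eta$ so that $\mathbb E\min\{\xi^2,t_\eta\}\ge1-\eta$ for a standard normal $\xi$. Put $f(e)=\min\{(\tilde x\cdot e)^2/|e|^2,t_\eta\}$. The left side of (18) is at least $(1-\eta)\mathbb Ef(e_g)$.

Draw $q$ copies of $F$ from its law given $\mathcal R$, conditionally independently of one another and of $(\mathcal P_g,x)$. Call their prediction errors $e^1,\dots,e^q$. By Pinsker's inequality, $\mathbb Ef(e_g)\ge\mathbb Ef(e^i)-t_\eta\sqrt{\vartheta/2}$ for every $i$.

Orthonormalize $P_{V_g^\perp}e^1,\dots,P_{V_g^\perp}e^q$ in order, and let $\xi_1,\dots,\xi_q$ be the corresponding coordinates of $x$. Condition on $\mathcal P_g$ and the copies. By (15) and the chain rule, there is an $i$ for which the law of $\xi_i$ given $\xi_{<i}$ has mean divergence at most $s_g/q$ from $N(0,1)$. Replacing $\xi_i$ by an independent normal changes $\mathbb Ef(e^i)$ by at most $t_\eta\sqrt{s_g/(2q)}$.

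The coefficient of $\xi_i$ in $\tilde x\cdot e^i$ is $\operatorname{dist}(e^i,V')$, where $V'=V_g+\operatorname{span}(e^1,\dots,e^{i-1})$. Shifting a centered normal increases its absolute value stochastically. After the replacement, the mean of $f(e^i)$ is therefore at least
$$(1-\eta)\,\mathbb E\big[\operatorname{dist}(e^i,V')^2/|e^i|^2\big].$$

Let $E$ be the row space of the $i$th copy of $C$, projected onto $\ker B$. Given $\mathcal R$, it is a uniform $p$-dimensional subspace of $\ker B$, independent of $V'$. Since $e^i\in\ker B$ is orthogonal to $E$,
$$\frac{\operatorname{dist}(e^i,V')^2}{|e^i|^2}\ge\min_{v\in V',\,|v|=1}|P_Ev|^2,$$
with the minimum read as one if $V'=\{0\}$.

By rotation invariance, we may instead fix $E$ and enlarge $V'$ to the range of a Gaussian $n\times3q$ matrix. Apply (G1) to that matrix and to its $p$ rows in $E$. The minimum is at least $p/n-o(1)$ with probability $1-o(1)$; for $p<3q$ this is trivial. The inequality $t_\eta\sqrt y\le\eta+c_\eta y$ now proves (18).

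**Summing the increments.** Combine (14), (16), (17), and (18). The terms $I_g$ cancel, leaving
$$s_{g+1}-s_g\le\Upsilon+c_\eta s_g/q,$$
where
$$\Upsilon=\iota_\delta(x\mid F)-\mathbb E\log\sigma+\tfrac12(1-p/n)+c\eta+c_\eta(\beta+\vartheta)+o(1).$$
Recall that $s_1=k$. If $\Upsilon+c_\eta k/q<0$, induction gives $s_g\le k$ for all $g$, and then $0\le s_{q+1}\le k+q\Upsilon+c_\eta k$. In either case $\Upsilon\ge-(1+c_\eta)k/q$.

All errors are uniform in $\delta$, so we may let $\delta\downarrow0$. Finally, Lemma 4.1, together with Lemma 4.2 for $\mathcal A=\{\hat s\}$, gives $a(F)\le\mathbb E\log\sigma+c\eta+c_\eta\beta+o(1)$. ∎

## 5 A side channel makes the scale stable

At a prescribed row count, $\beta(F)$ may be large, because one more row can nearly determine the signal. We exchange a small fraction of the fresh rows for a noisy copy of $S$ at the scale those rows would reach. This bounds the prediction scale from above, and Theorem 3.1 will bound it from below.

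**Theorem 5.1 (Subquadratic entropy).** Suppose that $m/d\to\mu$ and $\ell/d\to\lambda$ with $0<\mu<\lambda<1$, and that $M=o(d^2)$. Then $\Gamma(M)\le\kappa(m,\ell)+o(d)$.

*Proof.* Let $H(W)\le M$. Fix $0<\varepsilon<(\lambda-\mu)/3$ and put $t=\lfloor\varepsilon d\rfloor$. Choose $q$ and $Q$ as in Section 4 with $M/q=o(d)$.

**Choosing the side channel.** Split $C$ into $C_0$ and $C_1$, where $C_1$ has $3t$ rows. Put $F_*=(W,A,AS,C_0,C_0S)$. Choose $\delta$ with $\iota_\delta(C_1\mid F_*)\le\iota(C_1\mid F_*)+1$, and draw a replica $S'$ given $(F_*,C_1,C_1S+\delta N)$.

Use (6) with $U=(S,N)$, and bound its last term by (2) and (7), as in Section 3. This gives
$$I(S;S'\mid F_*)+3t\,\mathbb E\log|S-S'|\le\iota(C_1\mid F_*)+\tfrac32t+1.$$
With a fresh standard Gaussian vector $N'$ in $\mathbb R^d$, put
$$J=\lceil\log|S-S'|\rceil,\qquad Y=S+e^JN'/\sqrt t,\qquad T=(W,J,Y).$$

Lemma 2.1 gives $\mathbb E|J|\le cd^2$ and $H(J)\le c\log d$. The Gaussian capacity bound gives $I(S,A,C_0;T)\le cd^3$. Since $|S-S'|\le e^J$, it also gives $I(S;Y\mid F_*,S',J)\le t/2$. Hence
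$$I(S;J,Y\mid F_*)+3t\,\mathbb EJ\le\iota(C_1\mid F_*)+5t+c\log d.\tag{19}$$

Retain only the joint law of $(S,A,C_0,T)$, and let $Z_1,Z_2,\dots$ be fresh rows. For $0\le i\le m$ and $0\le j\le3t$, let $F_{i,j}$ be the history with side variable $T$ and rows $A_{\le i},C_0,Z_{\le m-i+j}$.

The rule $\hat s=Y$, $\sigma=e^J\sqrt{d/t}$ and Lemma 4.1 show that both $a(F_{i,j})$ and $b(F_{i,j})$ are at most
$$L=\mathbb EJ+\tfrac12\log(d/t)+c.$$
Define
$$\psi_i(j)=I(S;J,Y\mid W)+\iota(A_{\le i},C_0,Z_{\le m-i+j}\mid T)-jL.$$
By (3), its increments in $j$ are $a(F_{i,j})-L$. Thus $\psi_i$ is concave and nonincreasing.

Identity (4) gives $\iota(G\mid W)\le\psi_0(3t)+3tL$. Together with (3) and (19), it also gives
$$\psi_m(0)=\iota(A,C_0\mid W)+I(S;J,Y\mid F_*)\le\iota(A,C\mid W)-3t\,\mathbb EJ+5t+c\log d.$$
By (5),
$$\Delta(W)\le\psi_0(3t)-\psi_m(0)+ct\log(d/t)+o(d).\tag{20}$$
It remains to bound $\psi_0(3t)-\psi_m(0)$, and we may assume that this difference is nonnegative.

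**The scale varies by a bounded amount.** The variable $Y$ is independent of all rows given $(S,W,J)$. Hence the information in $T$ about any rows of $A$, conditional on $S$ and other rows, is at most $H(W)+H(J)=o(d^2)$.

Apply Theorem 3.1 to $A_{\le i}$, with $C_0$ in the history and $m-i+3t$ fresh rows. Apply it also to $A_{>i}$, with $A_{\le i},C_0$ in the history and $t$ fresh rows. By (8), for large $d$,
$$\psi_0(3t)\le\psi_i(3t)+cd,\qquad\psi_i(t)\le\psi_m(t)+cd.$$
Since $\psi_m(t)\le\psi_m(0)\le\psi_0(3t)$, we obtain $\psi_i(3t)-\psi_i(t)\ge-cd$. Concavity and monotonicity then imply $a(F_{i,2t})\ge L-c/\varepsilon$. By Lemma 4.1,
$$L-c/\varepsilon\le b(F_{i,j})\le L\qquad(0\le j\le2t).$$
For large $d$ we have $Q\le t$. Telescoping gives, uniformly in $i$,
$$\frac1t\sum_{j=0}^{t-1}\beta(F_{i,j})\le\frac{cQ}{\varepsilon t}=o(1).\tag{21}$$

**Exchanging the rows.** For $i<m$ and $j<t$, identity (3) gives
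$$\psi_i(j+1)-\psi_{i+1}(j+1)=a(F_{i,j})-\iota(A_{i+1}\mid F_{i,j}).$$
Apply Proposition 4.3 with $B=A_{\le i}$, $x=A_{i+1}$, and $\mathcal R=(S,W,A_{\le i})$. The rows $C_0,Z_{\le m-i+j}$ are independent of $(\mathcal R,x)$, and
$$1-\frac pn=\frac{d-\ell+3t-j}{d-i}.$$
The two information parameters are
$$k_i=I(A_{i+1};W\mid S,A_{\le i}),\qquad\vartheta_i=I(A_{i+1};J\mid S,W,A_{\le i},C_0).$$
The chain rule gives $\sum_ik_i\le M$ and $\sum_i\vartheta_i\le H(J)$.

Sum over $i$, average over $j$, and use (21). Since $\sum_{i<m}(d-i)^{-1}\le\log\frac d{d-m}$,
$$\psi_0(3t)-\psi_m(0)\le\frac1t\sum_{j=1}^t\big(\psi_0(j)-\psi_m(j)\big)\le\frac{d-\ell+3t}2\log\frac d{d-m}+c\eta d+o(d).$$
Insert this in (20). The errors are uniform in $W$. Divide by $d$, let $d\to\infty$, and then let $\eta,\varepsilon\downarrow0$. ∎

## 6 Two messages attain the two terms

Both constructions use the following bound. On a sphere of radius $R$ in $\mathbb R^n$, a ball of radius $sR$ with $s<1$ has uniform measure at most $s^{n-1}$. Indeed, the part of the sphere inside the ball lies on the boundary of a convex subset of that ball, and surface area is monotone under inclusion of convex bodies.

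The first message records one block Kaczmarz step from the origin; see [12] for that algorithm.

**Proposition 6.1 (A projection message).** Suppose that $m/d\to\mu$ and $\ell/d\to\lambda$ with $0<\mu\le\lambda<1$. Fix $\eta>0$ with $s=\sqrt{1-\mu}+2\eta<1$. There is a message with
$$H(W)\le d\log(3/\eta),\qquad\Delta(W)\ge(d-\ell)\log(1/s)-o(d).$$

*Proof.* Project $S$ onto the row space of $A$. Let $W$ be a nearest point to this projection in an $\eta$-net of the unit ball with at most $(3/\eta)^d$ points. Since $W$ is a function of $(A,AS)$, the second information term in $\Delta(W)$ vanishes.

Let $P=P_{\ker G}$, which is independent of $(S,W)$. With probability tending to one, $|S-W|\le\sqrt{1-\mu}+\eta+o(1)$. Both $|PS|^2$ and $|P(S-W)|^2/|S-W|^2$ tend to $1-\lambda$ in probability. Thus the event $|P(S-W)|\le s|PS|$ has probability $1-o(1)$.

If $S$ and $W$ are made independent given $(G,GS)$, then $PS$ is uniform on a sphere in $\ker G$. The event then has probability at most $s^{d-\ell-1}$. Apply the event bound following (2). ∎

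The second message records equations that are redundant given the selected rows, but not given independent rows.

**Proposition 6.2 (An elimination message).** Fix $d,m,\ell$ and an integer $2\le j\le\min\{m,d-\ell\}$. There are messages $W_\tau$ such that, as $\tau\to\infty$,
$$H(W_\tau)\le\big(d-\ell+j(r+j)\big)\tau+O(1),\qquad\Delta(W_\tau)\ge(j-1-o(1))\tau.$$

*Proof.* Split $S$ into coordinate blocks $S^0,S^1,S^2$ of sizes $m$, $r+j$, and $d-\ell-j$. Multiply $A$ by the inverse of its first $m\times m$ block. The first $j$ rows of the result have the form $(E,B_1,B_2)$ with $E=(I_j,0)$. The vector
$$\zeta=ES^0+B_1S^1+B_2S^2$$
is a function of $(A,AS)$. Let brackets denote entrywise rounding to $e^{-\tau}\mathbb Z$, and put
$$W_\tau=\big([S^2],\ [B_1],\ [\zeta-B_2[S^2]]\big).$$

The message has $d-\ell+j(r+j)$ entries. The entries of $B_1$ and $B_2$ are ratios of Gaussian determinants, so they have finite logarithmic moments. Each message entry therefore has entropy at most $\tau+O(1)$.

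Given $(A,AS)$, the message is determined by $[S^2]$. Hence
$$I(S;W_\tau\mid A,C,AS,CS)\le(d-\ell-j)\tau+O(1).$$

Now stack $G$, $(E,[B_1],0)$, and $(0,0,I)$. This $d\times d$ matrix converges almost surely to an invertible matrix. Its product with $S$ is known from $(W_\tau,G,GS)$ up to an error $O(e^{-\tau})$, with an almost surely finite implied constant.

Solving the system estimates $S$ within $\tau e^{-\tau}$ with probability $1-o(1)$. The radius in (G2) also exceeds $1/\tau$ with probability $1-o(1)$. If $S$ and $W_\tau$ are made independent given $(G,GS)$, these two events occur together with probability at most $(\tau^2e^{-\tau})^{d-\ell-1}$. Thus $I(S;W_\tau\mid G,GS)\ge(d-\ell-1-o(1))\tau$. Subtraction finishes the proof. ∎

**Theorem 6.3 (The optimal replacement cost).** Suppose that $m/d\to\mu$ and $\ell/d\to\lambda$ with $0<\mu\le\lambda<1$, that $r/\sqrt d\to\infty$, and that $M/d\to\infty$. Then
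$$\Gamma(M)\ge(1-o(1))\Big(\frac{d-\ell}2\log\frac d{d-m}+\frac Mr\Big).$$
Asymptotic equality holds if $M=o(d^2)$, if $M/d^2\to\infty$, or if $\lambda=\mu$.

*Proof.* Let $\eta$ tend to zero sufficiently slowly in Proposition 6.1. This gives messages $W^0$ with $H(W^0)=o(M)$ and $\Delta(W^0)\ge\kappa(m,\ell)-o(d)$.

Fix a large $d$. Put $j=\lceil\sqrt d\rceil$ and $n=d-\ell+j(r+j)$, and take $0<M'<M-H(W^0)$. Using an independent coin, send $W_\tau$ with probability $p=M'/(n\tau)$ and send $W^0$ otherwise. Include the coin in the message.

The replacement cost is $(1-p)\Delta(W^0)+p\Delta(W_\tau)$. The entropy is at most $h_2(p)+H(W^0)+pH(W_\tau)$, which is below $M$ for large $\tau$. Let $\tau\to\infty$, and then let $M'$ increase to $M-H(W^0)$:
$$\Gamma(M)\ge\Delta(W^0)+\frac{j-1}n\big(M-H(W^0)\big).$$
Since $r/\sqrt d\to\infty$, we have $n/(j-1)=(1+o(1))r$. This proves the lower bound.

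For the upper bounds, note that $\kappa(m,\ell)$ has order $d$ and that $\log(d+M)=o(d+M/r)$. If $M/d^2\to\infty$, then $d=o(M/r)$, and (8) and (9) suffice. If $\lambda=\mu$, then $\kappa(\ell,\ell)-\kappa(m,\ell)\le r/2=o(d)$ and $\omega(m,r)=o(d)$, so (9) again suffices. The remaining case is Theorem 5.1. ∎

**Corollary 6.4 (The dimensions of the original comparison).** Let $m=\lfloor d/10\rfloor$ and $\ell=\lfloor d/2\rfloor$. If $M/d\to\infty$ and $M=o(d^2)$, then $\Gamma(M)/d\to\frac14\log\frac{10}9$. For all large $d$,
$$2.526\,d<\Gamma(d^2)<2.711\,d.$$

*Proof.* Theorem 6.3 gives the limit, and it also gives
$$\liminf\frac{\Gamma(d^2)}d\ge\frac52+\frac14\log\frac{10}9=2.5263\ldots.$$
Inequality (9) gives
$$\limsup\frac{\Gamma(d^2)}d\le\frac52+\frac{\log2}4+\frac1{40}+\frac1{10}\log\frac54-\frac{\log5}{160}=2.7105\ldots.\qquad∎$$
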